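\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}
\newcommand{\D}{\mathcal{D}}

\title{\textsc{Strategy-proof probabilistic assignment rules:\\ a counterexample and a short proof of a corrected characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the probabilistic reallocation of $n$ objects among $n$ agents who own one object each and have strict preferences. \citet{donthu2025} state that, on every free pair at the top (FPT) domain, only the Top Trading Cycles (TTC) rule is SD-Pareto efficient, SD-individually rational and SD-top-strategy-proof. We show that this statement is true for $n\le 3$ and false on every FPT domain for $n\ge 4$. The same threshold applies to their version for pair efficiency on free triple at the top (FTT) domains, and to their two ex post versions.

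All four statements become true if an agent's top object is taken among the objects that are not committed to someone else regardless of her report. The resulting incentive axiom is stronger than SD-top-strategy-proofness and weaker than SD-strategy-proofness. We prove the four corrected statements together, by one pass along each trading cycle. Under full SD-strategy-proofness, a second short argument, which varies the reports of only two agents, shows that ex post pair efficiency and individual rationality characterize TTC on every FPT domain.

\medskip
\noindent MSC2010 Subject Classification: 91B14, 91B68
\end{abstract}

\section{Introduction}

\subsection{Description and motivation of the problem}

In the housing market of \citet{shapley1974}, each agent owns one indivisible object, and a rule reallocates the objects on the basis of reported preferences. When all strict preferences are admissible, TTC is the only deterministic rule that is individually rational, Pareto efficient and strategy-proof \citep{ma1994}. It remains the only one if efficiency is required just for swaps between two agents \citep{ekici2024}.

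\citet{donthu2025}, henceforth DRSS, ask whether uniqueness survives when the rule may use lotteries, the domain is restricted, and agents manipulate only to raise the probability of their first choice. Their main theorem answers yes. On an FPT domain, it says, SD-Pareto efficiency, SD-individual rationality and SD-top-strategy-proofness characterize TTC.

Our aim is a simple proof of a characterization of this kind. The statement itself has to be amended first. TTC works in rounds, and an agent who trades in a late round may have a first choice that left the market earlier. SD-top-strategy-proofness does not protect such an agent, and a rule can exploit this.

\subsection{Contribution of the paper}

The main theorem of DRSS cannot be proved at its stated strength, because it is false. For every $n\ge4$ and every FPT domain, including the unrestricted one, Theorem~\ref{thm:false} gives a deterministic rule other than TTC that satisfies its three axioms. This rule refutes all four theorems of DRSS. For $n\le3$ their statements are correct (Proposition~\ref{prop:small}).

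We therefore change one hypothesis. An agent's \emph{residual top} is her best object after discarding each object that some fixed other agent receives with certainty whatever she reports. We require that she cannot raise the probability of her residual top. With this axiom, Theorems~\ref{thm:sd} and~\ref{thm:expost} recover all four characterizations, on the domains and with the efficiency notions of DRSS. The axiom is strictly weaker than strategy-proofness even for deterministic rules, so the corrected results still extend those of Ma and Ekici in each of the three directions that DRSS intended.

The four characterizations share one short proof, whose only substantial step is Lemma~\ref{lem:cycle}. We give the agents of a trading cycle auxiliary reports and restore their true reports in cyclic order, following just one agent at a time. Once an agent is known to take her successor's endowment, the successor cannot keep it and must move on to the next object. At the end of the pass the profile is the true one and the last agent has her TTC object. Any agent can be made the last one, so the proof is complete.

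Finally, Theorem~\ref{thm:sp} shows that under full SD-strategy-proofness, ex post pair efficiency suffices on FPT domains, and not only on FTT domains. Its induction step uses two agents and three auxiliary profiles.

\subsection{Related literature}

Short proofs of Ma's theorem were given by \citet{svensson1999}, \citet{anno2015}, \citet{sethuraman2016} and \citet{bade2019}, and a short proof of Ekici's by \citet{ekicisethuraman2024}. These concern deterministic, fully strategy-proof rules. From this literature we take the device of moving the endowment up to second place, and the practice of treating the TTC cycles one after another.

The auxiliary reports in Lemma~\ref{lem:cycle}, the order in which they are undone, and the swap between neighbours all come from DRSS. The simplification lies in what is proved about these reports. After each change of report, DRSS re-establish the assignment of the whole cycle, which requires a further argument for the agents already restored. They also use counting identities for probabilities and an explicitly constructed dominating matrix, and they treat Pareto and pair efficiency separately. We need none of these steps.

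The closest other work is \citet{goel2026}. They show that the deterministic characterizations hold exactly on the domains satisfying a \emph{top-two condition}, which FPT domains do. The deterministic case of Theorem~\ref{thm:sp} is thus due to them. For each cycle, their proof changes the reports of all its members, runs a backward induction along the cycle, and returns to the true profile by an induction over subsets of the cycle. Our proof of Theorem~\ref{thm:sp} combines the two-object report from their Lemma~1 with Ekici's idea of shortening a cycle by one agent. It has a single induction for each cycle and no restoration over subsets. \citet{goel2026} also obtain rules other than TTC by overriding a two-agent trade on a small set of profiles, as we do in Theorem~\ref{thm:false}. Their construction relies on preferences missing from the domain, and ours on missing incentive constraints.

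Other weakenings of strategy-proofness for deterministic rules are studied by \citet{coreno2026}. \citet{ekiciyenmez2026} keep strategy-proofness and replace efficiency by requirements on agents' first and second choices.

Sections~\ref{sec:prelim} and~\ref{sec:ttc} set out the model and the TTC rule. Section~\ref{sec:sd} contains the counterexample and the corrected characterization under stochastic dominance, and Section~\ref{sec:expost} the ex post results. Section~\ref{sec:future} raises two questions. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The agents are $N=\{1,\ldots,n\}$, with $n\ge2$, and the objects are $X=\{x_1,\ldots,x_n\}$. Agent $i$ is endowed with $x_i$, and $X_S=\{x_i\mid i\in S\}$ for $S\subseteq N$. Whenever we renumber agents, we renumber their endowments with them. A preference is a linear order on $X$. We write $P\equiv xy\cdots$ if $P$ ranks $x$ first and $y$ second, and $P(1)$ for the object ranked first. A domain $\D$ is a set of preferences, and a profile is an element $P_N=(P_1,\ldots,P_n)$ of $\D^n$.

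\begin{definition}[\citealp{sen2011}]
A domain is \textbf{FPT} if it contains a preference $xy\cdots$ for all distinct $x,y\in X$. For $n\ge3$, it is \textbf{FTT} if it contains a preference $xyz\cdots$ for all distinct $x,y,z\in X$.
\end{definition}

Every FTT domain is FPT.

\subsection{Probabilistic assignment rules and their properties}

A probabilistic assignment is a bi-stochastic matrix $A$, where $A_{ix}$ is the probability that agent $i$ gets object $x$. She gets $x$ \emph{surely} if $A_{ix}=1$. The assignment is deterministic if it is a permutation matrix, and we then write it as the list of objects received by agents $1,\ldots,n$. A \textbf{probabilistic assignment rule} (PAR) $\varphi$ maps each profile in $\D^n$ to a probabilistic assignment. Agent $i$'s lottery is denoted by $\varphi_i(P_N)$. For lotteries $\lambda,\lambda'$ on $X$, we write $\lambda\succeq_P\lambda'$ if, for every $m$, the $m$ best objects of $P$ have at least as much total probability under $\lambda$ as under $\lambda'$.

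\begin{definition}
A PAR $\varphi$ is \textbf{SD-strategy-proof} if $\varphi_i(P_N)\succeq_{P_i}\varphi_i(Q_i,P_{-i})$ for all $P_N\in\D^n$, $i\in N$ and $Q_i\in\D$. It is \textbf{SD-top-strategy-proof} if, for all such $P_N$, $i$ and $Q_i$,
\begin{equation}\label{eq:top}
\varphi_{iy}(P_N)\ge\varphi_{iy}(Q_i,P_{-i})
\end{equation}
holds with $y=P_i(1)$.
\end{definition}

The second notion is the one used by DRSS. We amend it as follows. Given $\varphi$, an object $x$ is \emph{committed away from $i$} at $P_{-i}$ if there is an agent $j\ne i$ who gets $x$ surely at $(Q_i,P_{-i})$ for every $Q_i\in\D$. The \emph{residual top} of $i$ at $P_N$ is the $P_i$-best object that is not committed away from her at $P_{-i}$. It exists because she always receives some object.

\begin{definition}
A PAR $\varphi$ is \textbf{SD-residual-top-strategy-proof} if, for all $P_N\in\D^n$, $i\in N$ and $Q_i\in\D$, inequality \eqref{eq:top} holds when $y$ is the residual top of $i$ at $P_N$.
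\end{definition}

Under every report, an agent has probability zero of receiving an object that she truly prefers to her residual top. Hence SD-strategy-proofness implies the new axiom, and the new axiom implies SD-top-strategy-proofness. Theorems~\ref{thm:false} and~\ref{thm:sd} show that the second implication is strict. So is the first.

\begin{example}
Let $n=3$ and let the domain be unrestricted. Choose $(x_2,x_3,x_1)$ if $P_1(1)=x_2$, and $(x_1,x_2,x_3)$ otherwise. Agents 2 and 3 have no influence. Nothing is committed away from agent 1, and she gets her top unless it is $x_3$, which she never gets. The rule is therefore SD-residual-top-strategy-proof. Yet with the preference $x_3x_2x_1$, agent 1 gains by ranking $x_2$ first. \hfill$\square$
\end{example}

\section{Top Trading Cycles (TTC) rule}\label{sec:ttc}

Fix a profile $P_N$ and a set $S\subsetneq N$. Let each agent outside $S$ point to the owner of her best object in $X\setminus X_S$. The resulting graph on $N\setminus S$ has a cycle, possibly a loop. We call any such cycle a \emph{cycle outside $S$} at $P_N$. An assignment \emph{executes} the cycle if each member surely gets the endowment of the agent she points to.

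The TTC rule starts from $S=\emptyset$. It executes a cycle outside $S$, adds the members of that cycle to $S$, and repeats until $S=N$.

A deterministic assignment is \emph{individually rational} if nobody gets an object worse than her endowment. It is \emph{Pareto efficient} if no other deterministic assignment is at least as good for everyone, and \emph{pair efficient} if no two agents both gain by swapping their assigned objects. We use the following classical properties of TTC, and no earlier uniqueness theorem.

\begin{fact}[\citealp{shapley1974,rothpostlewaite1977,roth1982}]
The TTC assignment does not depend on the order in which cycles are chosen, and it is individually rational and Pareto efficient. No agent can obtain a better object under TTC by changing her report.
\end{fact}

\section{Results under stochastic dominance notions}\label{sec:sd}

\begin{definition}
At a profile $P_N$, an assignment $A$ is \textbf{SD-Pareto efficient} if there is no assignment $B\ne A$ with $B_i\succeq_{P_i}A_i$ for all $i$. It is \textbf{SD-pair efficient} if there is no such $B$ that differs from $A$ in only two rows. It is \textbf{SD-individually rational} if $A_i\succeq_{P_i}x_i$ for all $i$, where $x_i$ is read as a degenerate lottery.
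\end{definition}

Here and in Section~\ref{sec:expost}, a PAR has a property of assignments if its outcome has that property at every profile.

\subsection{Results under SD-top-strategy-proofness}

Theorem~1 of DRSS asserts that on an FPT domain, TTC is the only PAR that is SD-Pareto efficient, SD-individually rational and SD-top-strategy-proof. Their Theorem~2 asserts the same for SD-pair efficiency on an FTT domain. The next result contradicts both.

\begin{theorem}\label{thm:false}
Let $n\ge4$, and suppose that every object is ranked first by some preference in $\D$, as holds on any FPT domain. Then some deterministic rule on $\D$ other than TTC is SD-Pareto efficient, SD-individually rational and SD-top-strategy-proof.
\end{theorem}

\begin{example}\label{ex:four}
For $n=4$ and the unrestricted domain, the rule is as follows. Suppose that agent 1 reports $x_4x_2x_3x_1$, agent 3 ranks $x_1$ first, and agent 4 ranks $x_4$ first. Then agents 3 and 4 get their tops, agent 2 gets whichever of $x_2$ and $x_3$ she prefers, and agent 1 gets the other. At all other profiles the rule is TTC. At the profile
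\[
\begin{array}{cccc}
P_1&P_2&P_3&P_4\\ \hline
x_4&x_1&\boxed{x_1}&\boxed{x_4}\\
x_2&\boxed{x_2}&x_3&x_1\\
\boxed{x_3}&x_3&x_2&x_2\\
x_1&x_4&x_4&x_3
\end{array}
\]
it selects the boxed objects, whereas TTC selects $(x_2,x_1,x_3,x_4)$. Agent 1 would get $x_2$ by ranking it first. SD-top-strategy-proofness permits this manipulation, since her top is $x_4$. \hfill$\square$
\end{example}

\begin{remark}
The example locates the gap in the argument of DRSS. After removing a first cycle, they apply an induction hypothesis to the remaining market. But SD-top-strategy-proofness need not pass to that market. In Example~\ref{ex:four}, once agent 4 has left, $x_2$ is the top of agent 1, and she obtains it only by misreporting.
\end{remark}

\subsection{Results under SD-residual-top-strategy-proofness}

With the amended axiom, both characterizations hold.

\begin{theorem}\label{thm:sd}\leavevmode
\begin{enumerate}
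\item[(a)] On an FPT domain, TTC is the unique PAR that is SD-Pareto efficient, SD-individually rational and SD-residual-top-strategy-proof.
\item[(b)] On an FTT domain, TTC is the unique PAR that is SD-pair efficient, SD-individually rational and SD-residual-top-strategy-proof.
\end{enumerate}
\end{theorem}

The theorems of \citet{ma1994} and \citet{ekici2024} follow by restricting attention to deterministic strategy-proof rules on the unrestricted domain.

\section{Results under ex post notions}\label{sec:expost}

Every bi-stochastic matrix is a convex combination of permutation matrices \citep{birkhoff1946}. We call such a combination, with all weights positive, a \emph{decomposition}.

\begin{definition}
At a given profile, an assignment is \textbf{ex post Pareto efficient} if it has a decomposition into Pareto efficient deterministic assignments. \textbf{Ex post pair efficiency} and \textbf{ex post individual rationality} are defined in the same way.
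\end{definition}

The two versions of individual rationality coincide, and each SD notion of efficiency implies its ex post counterpart (Lemma~\ref{lem:basic}). Thus the rule of Theorem~\ref{thm:false} also refutes Theorems~3 and~4 of DRSS, which are the ex post versions of their first two. The corrected statements are as follows.

\begin{theorem}\label{thm:expost}\leavevmode
\begin{enumerate}
\item[(a)] On an FPT domain, TTC is the unique PAR that is ex post Pareto efficient, ex post individually rational and SD-residual-top-strategy-proof.
\item[(b)] On an FTT domain, TTC is the unique PAR that is ex post pair efficient, ex post individually rational and SD-residual-top-strategy-proof.
\end{enumerate}
\end{theorem}

For cycles formed by the agents' first choices, the proof needs only the original axiom of DRSS. In small markets this is enough.

\begin{proposition}\label{prop:small}
Let $n\le3$. On an FPT domain, TTC is the unique PAR that is ex post pair efficient, ex post individually rational and SD-top-strategy-proof.
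\end{proposition}

Ex post pair efficiency is the weakest of the four efficiency notions. Together with Theorem~\ref{thm:false}, the proposition therefore shows that each of the four statements of DRSS holds if and only if $n\le3$.

Under the standard incentive axiom, the weaker efficiency notion and the weaker domain condition can be used together.

\begin{theorem}\label{thm:sp}
On an FPT domain, TTC is the unique PAR that is ex post pair efficient, ex post individually rational and SD-strategy-proof.
\end{theorem}

\section{Future directions}\label{sec:future}

We have not determined whether Theorem~\ref{thm:expost}(b) extends to all FPT domains. The proof of Theorem~\ref{thm:sp} does not settle this, because it uses an incentive constraint on an agent's two best objects together. It would also be of interest to describe all the rules that satisfy the original axioms of DRSS when $n\ge4$. By Lemma~\ref{lem:cycle} they execute every cycle of first choices, and by Theorem~\ref{thm:false} they have some freedom afterwards.

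\appendix

\section{Relations between the SD and ex post notions}

The following relations are standard; see \citet{bogomolnaia2001} and DRSS. We include the proofs to keep the paper self-contained.

\begin{lemma}\label{lem:basic}
Fix a profile.
\begin{enumerate}
\item[(i)] SD-individual rationality and ex post individual rationality are equivalent. Under either, every term of every decomposition is individually rational.
\item[(ii)] An SD-Pareto efficient assignment is ex post Pareto efficient, and an SD-pair efficient assignment is ex post pair efficient.
\item[(iii)] A Pareto efficient deterministic assignment is SD-Pareto efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each condition says that no agent has positive probability of an object worse than her endowment.

(ii) If a term of a decomposition admits a Pareto improvement, substituting the improvement for that term gives an SD-improvement. If the improvement is a swap, only two rows change.

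(iii) Let $A$ be deterministic and Pareto efficient, and let $B_i\succeq_{P_i}A_i$ for all $i$. Each term of a decomposition of $B$ is at least as good as $A$ for everyone, and so equals $A$. Thus $B=A$.
\end{proof}

By Lemma~\ref{lem:basic} and the Fact, TTC satisfies every axiom in this paper. In the characterizations, only uniqueness remains to be proved.

\section{Proof of Theorem \ref{thm:false}}

\begin{proof}
Take any $P^*\in\D$ and number the agents so that $P^*\equiv x_4x_2x_3\cdots$. Let
\[
\Omega=\{P_N\in\D^n\mid P_1=P^*,\ P_3(1)=x_1,\ P_i(1)=x_i\text{ for all }i\ge4\}.
\]
Outside $\Omega$, let $f$ be TTC. On $\Omega$, let $f$ give each agent $i\ge3$ her top, agent 2 the object she prefers in $\{x_2,x_3\}$, and agent 1 the other object in that set.

Some profile in $\Omega$ has $P_2(1)=x_1$. There TTC gives $x_1$ to agent 2, while $f$ gives it to agent 3. So $f$ is not TTC.

On $\Omega$, the outcome is individually rational, because $P^*$ ranks both $x_2$ and $x_3$ above $x_1$, agent 2 may keep $x_2$, and all others get their tops. It is Pareto efficient, because it results from letting agents $n,n-1,\ldots,1$ pick their best remaining objects in turn. By the Fact and Lemma~\ref{lem:basic}, $f$ is SD-individually rational and SD-Pareto efficient.

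For SD-top-strategy-proofness, suppose that agent $i$ gets $y=P_i(1)$ at $P'_N=(Q_i,P_{-i})$. We must show that she gets $y$ at $P_N$. If neither profile is in $\Omega$, this follows from the Fact. So assume that at least one of them is in $\Omega$.

\emph{Case $i\ge3$.} If $P'_N\in\Omega$, then agent $i$ gets $Q_i(1)$ there, so $Q_i(1)=P_i(1)$ and $P_N\in\Omega$. Thus $P_N\in\Omega$ in any event, and she gets her top.

\emph{Case $i=2$.} Membership in $\Omega$ does not depend on her report, so both profiles are in $\Omega$. Hence $y\in\{x_2,x_3\}$, and she gets $y$ at $P_N$.

\emph{Case $i=1$.} At both profiles, agent 3 ranks $x_1$ first, and agents $4,\ldots,n$ rank their endowments first and keep them. Hence $y\ne x_4$, and so $P_1\ne P^*$. It follows that $P_N\notin\Omega$ and $P'_N\in\Omega$, and that $y$ is the object of $\{x_2,x_3\}$ that agent 2 likes less. Run TTC at $P_N$, removing agents $4,\ldots,n$ first. Agent 3 points to agent 1. If $y=x_3$, agent 1 points to agent 3. If $y=x_2$, she points to agent 2, who prefers $x_3$ to $x_2$ and so points to agent 1 or agent 3. In each case agent 1 lies on a cycle and gets $y$.
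\end{proof}

\section{Proof of Theorems \ref{thm:sd} and \ref{thm:expost}}\label{app:main}

By Lemma~\ref{lem:basic}, it suffices to prove Theorem~\ref{thm:expost}. Let $\D$ and $\varphi$ satisfy the conditions of its part (a) or its part (b). At each profile, fix a decomposition of the outcome into assignments that are Pareto efficient in case (a) and pair efficient in case (b). Call its terms \emph{realizations}. They are individually rational.

Call $S\subseteq N$ \emph{settled} at $P_N$ if there is a bijection $\sigma:S\to X_S$ such that each $j\in S$ surely gets $\sigma(j)$ at every profile that agrees with $P_N$ on $S$. The set $S$ is then settled at all these profiles. The incentive axiom is used only through the following observation.

\begin{itemize}
\item[$(*)$] \emph{Let $S$ be settled at $P_N$, let $i\notin S$, and let $y$ be the $P_i$-best object in $X\setminus X_S$. If $i$ surely gets $y$ at some profile $(Q_i,P_{-i})$, then she surely gets $y$ at $P_N$.}
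\end{itemize}
Indeed, all objects of $X_S$ are committed away from $i$, and $y$ is not. So $y$ is her residual top, and \eqref{eq:top} applies. When $S=\emptyset$, SD-top-strategy-proofness already gives $(*)$.

\begin{lemma}\label{lem:cycle}
If $S$ is settled at $P_N$, then $\varphi(P_N)$ executes every cycle outside $S$ at $P_N$. For $S=\emptyset$, this holds even if the incentive axiom is weakened to SD-top-strategy-proofness.
\end{lemma}

\begin{proof}
A loop is executed by individual rationality, since the objects of $X_S$ go to $S$. For a longer cycle, number its members $1\to2\to\cdots\to k\to1$, and read $x_{k+1}$ as $x_1$. Any member can be numbered $k$, so it suffices to show that agent $k$ surely gets $x_1$. For $1\le i\le k$, choose $Q_i\in\D$ with
\[
Q_i\equiv
\begin{cases}
x_{i+1}\,x_1\,x_i\cdots&\text{in case (b), if }1<i<k,\\
x_{i+1}\,x_i\cdots&\text{otherwise.}
\end{cases}
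\]
Let $P^i_N$ be the profile obtained from $P_N$ when agents $i,\ldots,k$ switch to these reports, and put $P^{k+1}_N=P_N$. We show by induction on $i=1,\ldots,k$ that
\[
\text{agent $i$ surely gets $x_{i+1}$ at $P^i_N$, and hence, by $(*)$, at $P^{i+1}_N$.}
\]
The case $i=k$ is what we need.

Suppose that some realization at $P^i_N$ does not give $x_{i+1}$ to agent $i$. By individual rationality she gets $x_1$ or $x_i$. If $i>1$, the induction hypothesis gives $x_i$ to agent $i-1$. So in all cases she gets $x_1$, and therefore $i<k$. Individual rationality now forces agents $k,k-1,\ldots,i+1$, one after another, to keep their endowments.

In case (a), $x_1$ is individually rational for an agent $i<k$ only if $i=1$. Then all members of the cycle keep their endowments, and trading along the cycle is a Pareto improvement. In case (b), agents $i$ and $i+1$ hold $x_1$ and $x_{i+1}$, and both gain by swapping. Either way, the efficiency of the realization is contradicted.
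\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expost}]
Fix $P_N$. The empty set is settled. Suppose that $S$ is settled and that $C$ is a cycle outside $S$. Then Lemma~\ref{lem:cycle} applies to $C$ at every profile that agrees with $P_N$ on $S\cup C$. So $C$ is executed and $S\cup C$ is settled. Following the rounds of TTC, we find that $\varphi(P_N)$ executes every TTC cycle.
\end{proof}

\section{Proof of Proposition \ref{prop:small}}

\begin{proof}
For $n=2$, pair efficiency is Pareto efficiency, and for $n=3$, an FPT domain is FTT. So Lemma~\ref{lem:cycle} applies with $S=\emptyset$, and the first TTC cycle is executed. At most two agents remain, and in each realization they share their own endowments. A single remaining agent keeps hers. If two remain and each prefers the other's endowment, pair efficiency makes them swap. Otherwise individual rationality makes them keep their endowments. This is the TTC outcome.
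\end{proof}

\section{Proof of Theorem \ref{thm:sp}}

\begin{proof}
Let $\varphi$ satisfy the three axioms, and use the terminology of Appendix~\ref{app:main}, with pair efficient realizations. Observation $(*)$ holds, because SD-strategy-proofness implies SD-residual-top-strategy-proofness. As in the proof of Theorem~\ref{thm:expost}, it suffices to show that whenever $S$ is settled at $P_N$, every cycle $C$ outside $S$ is executed. We use induction on the length of $C$, for all profiles at once. A loop is executed by individual rationality.

In a longer cycle, take any member $i$, with predecessor $h$ and successor $j$; possibly $h=j$. Choose $Q\equiv x_jx_i\cdots$ and $Q'\equiv x_ix_j\cdots$ in $\D$. We vary only the reports of $h$ and $i$, and list them in that order.
\begin{enumerate}
\item At $(Q,Q)$, agent $h$ points to $j$, so deleting $i$ from $C$ leaves a shorter cycle outside $S$. By induction, $h$ surely gets $x_j$.
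\item At $(Q',Q)$, SD-strategy-proofness therefore gives $h$ one of $x_i$ and $x_j$ in every realization. If she got $x_j$, then $i$ would get $x_i$ by individual rationality, and both would gain by swapping. So $h$ surely gets $x_i$.
\item At $(P_h,Q)$, agent $h$ surely gets $x_i$ by $(*)$. By individual rationality, $i$ surely gets $x_j$.
\end{enumerate}
By $(*)$ again, $i$ surely gets $x_j$ at $(P_h,P_i)$, that is, at $P_N$. Since $i$ was an arbitrary member, $C$ is executed.
\end{proof}

\end{document}
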